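# MINIMUM ENTROPY PURSUIT: GROSS ERRORS AND THE GENERALIZED SINGLETON BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum entropy pursuit (MEP) recovers a stochastic source from linear measurements without using its distribution. Jalali and Poor showed that its Lagrangian form tolerates vanishing noise. Here the noise may also contain errors of unlimited size: on a fraction $\rho$ of the measurements, chosen by an adversary who sees the signal and the matrix, and on a further fraction $\rho_0$, chosen without seeing the matrix. The source is $[0,1]$-valued, non-constant and $\psi^*$-mixing, with information dimension $d$. The matrix has centered i.i.d. entries with a finite fourth moment, the sampling rate is $R$, and the decoder knows a vanishing bound on the remaining noise. It is shown that a universal variant of MEP, based on exhaustive search, has a consistent estimate among its first $L$ outputs if $(1-\rho_0-(1+1/L)\rho)R>d$. Under the reverse strict inequality no decoder can guarantee this, even one that knows the source distribution.

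***Index Terms*—Universal compressed sensing, information dimension, adversarial errors, list decoding**

## I. INTRODUCTION

A structured signal $X^n\in\mathbb R^n$ can be estimated from measurements $Y^m=AX^n+Z^m$ even when $m<n$. A decoder that does so without a model of the structure is called universal. In a physical system the noise $Z^m$ can be as hard to model as the signal, since sensors saturate, fail, or report false values. It is therefore natural to ask how many entirely wrong measurements a universal decoder can tolerate.

Universal recovery by minimizing empirical entropy was proposed by Baron, Duarte and Zhu [3] and analyzed by Jalali and Poor [2]. For $\psi^*$-mixing sources it succeeds once $m/n$ exceeds the upper information dimension (ID). Related guarantees based on lossy compression appear in [4], and Gutman and Śpiewak [5] proved a matching noiseless converse under a regularity condition. The main theorem of [1] shows that Lagrangian-MEP needs no additional measurements when the noise has root mean square $O((\log m)^{-r})$, $r>1$. None of these results allows errors of unlimited size.

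Such errors have been studied for known signal models. Convex programs correct a constant fraction of them [7], [8], and for sparse signals $\ell_1$ regression tolerates an adversarial fraction of up to about $0.239$ [9]. For unstructured signals and Gaussian matrices, the limit is $(m-n)/2$ errors [10]. Stotz et al. [11] obtained dimension-based limits when the corruption is independent of the matrix and the model is known. List-decodable regression [12], [13] allows a majority of outliers, using many more samples than unknowns.

The sharpest analogue comes from coding theory. The generalized Singleton bound of Shangguan and Tamo [14] says that a code of rate $R_c$, decoded to lists of size $L$, asymptotically corrects at most a fraction $\frac{L}{L+1}(1-R_c)$ of errors. Generic Reed–Solomon codes attain this bound [15], and folded Reed–Solomon codes approach it [16].

This paper shows that the same law governs universal compressed sensing of $\psi^*$-mixing sources with i.i.d. matrices and vanishing background noise. When the ID exists, the ID divided by the sampling rate plays the role of $R_c$. The decoders know neither the source distribution nor the fraction of errors. With no gross errors and $L=1$, they have the guarantee of [1, Theorem 3].

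The combinatorial part of the proof uses an idea of Chen and Zhang [16], which is to split a list along a flag of affine subspaces. Two further difficulties arise here. Sequences of low entropy do not form a linear space, and real vectors can be nearly dependent at any scale. We handle the first by expurgation at the decoder and the second by measuring entropy at many resolutions. The converse combines the block construction behind [14] with an energy estimate in the manner of [5].

Section II collects background material. Section III recalls Lagrangian-MEP and defines the new decoders. Section IV states the results and Section V discusses their scope. The main proofs are in the appendices.

### I-A. Notation

For $u\in\mathbb R^n$, let $\|u\|=\|u\|_2/\sqrt n$. Distances, inner products and volumes in $\mathbb R^n$ refer to this norm, so $[0,1]^n$ has diameter one. Let $[x]_j=2^{-j}\lfloor2^jx\rfloor$, applied entrywise to vectors, and let $\mathcal X_j=\{0,2^{-j},\ldots,1\}$. We write $t_+=\max\{t,0\}$, and $\log$ has base 2. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Inequalities in the proofs are claimed for all large $n$.

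Throughout, $m/n\to R\in(0,\infty)$, and $A\in\mathbb R^{m\times n}$ is independent of the source. The entries of $\sqrt nA$ are i.i.d. copies of a fixed variable $\xi$ with
$$\mathrm E\xi=0,\qquad \mathrm E\xi^2=1,\qquad \mathrm E\xi^4<\infty .$$
The letter $C$ denotes constants that depend only on $R$ and the law of $\xi$. The integers $b=b_n$ and $k=k_n$ satisfy
$$b\to\infty,\qquad k\to\infty,\qquad kb=o(\log n).\tag{1}$$

## II. BACKGROUND

### II-A. Conditional empirical entropy

For $u\in\mathcal X_j^n$, let $\hat H_k(u)=H(U_{k+1}|U^k)$, where $U^{k+1}$ is chosen uniformly among the $n-k$ windows of length $k+1$ in $u$. Equivalently,
$$\hat H_k(u)=\min_Q\frac1{n-k}\sum_{i=k+1}^n\log\frac1{Q(u_i|u_{i-k}^{i-1})},\tag{2}$$
where $Q$ ranges over conditional distributions. We use the following standard consequence of the method of types.

**Lemma 1.** *For all large $n$ and all $j\le b$, $\ \sum_{u\in\mathcal X_j^n}2^{-n\hat H_k(u)}\le2^n$.*

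*Proof.* Let $q=2^j+1$. Sequences with the same window counts share a minimizer in (2), so together they contribute at most $q^k$. There are at most $(n+1)^{q^{k+1}}$ such classes, and $q^{k+1}=n^{o(1)}$ by (1). ∎

### II-B. Information dimension

**Definition 1** ([2])**.** *The upper ID of a stationary process $\mathbf X$ with values in $[0,1]$ is*
$$\bar d_o=\lim_{\ell\to\infty}\limsup_{j\to\infty}\frac{H([X_{\ell+1}]_j\,|\,[X^\ell]_j)}j.$$
*The lower ID $\underline d_o$ is defined with $\liminf$ in place of $\limsup$. When they agree, their common value $d_o$ is the ID.*

In both cases the inner limit is non-increasing in $\ell$. An i.i.d. source that is uniform with probability $p$ and zero otherwise has $d_o=p$.

### II-C. Mixing processes

**Definition 2.** *Let $\psi^*(g)$ be the supremum of $\mathrm P(\mathcal A\cap\mathcal B)/(\mathrm P(\mathcal A)\mathrm P(\mathcal B))$ over $t$ and over events $\mathcal A\in\sigma(X_i:i\le t)$, $\mathcal B\in\sigma(X_i:i\ge t+g)$ of positive probability. A stationary process is $\psi^*$-mixing if $\psi^*(g)\to1$ as $g\to\infty$.*

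We measure the complexity of $u\in\mathcal X_b^n$ over a range of resolutions:
$$\kappa(u)=\max_{\sqrt b\le j\le b}\frac{\hat H_k([u]_j)}j .$$
The next lemma, proved in Appendix A, relates the ID to typical realizations of the source.

**Lemma 2.** *Let $\mathbf X$ be $\psi^*$-mixing with values in $[0,1]$, and let $\mu_j$ be the probability mass function of $[X^n]_j$.*

*(a) For every $\zeta>0$, w.h.p. $\kappa([X^n]_b)\le\bar d_o+\zeta$.*

*(b) If $0<d'<\underline d_o$, there is a constant $j_0$ such that w.h.p. $\mu_j([X^n]_j)\le2^{-d'jn}$ for all $j_0\le j\le b$.*

## III. MINIMUM ENTROPY PURSUIT

Lagrangian-MEP minimizes $\hat H_k(u)+\frac\lambda m\|Au-Y^m\|_2^2$ over $u\in\mathcal X_b^n$. In the present setting, the result to be improved reads as follows.

**Theorem 1** (Jalali and Poor [1, Theorem 3])**.** *Let $\mathbf X$ be $\psi^*$-mixing with values in $[0,1]$, let $\xi$ be Gaussian, and let $R>\bar d_o$. Take $r>1$, $b=\lceil r\log\log n\rceil$ and $\lambda=(\log m)^{2r}$. If w.h.p. $\|Z^m\|_2/\sqrt m\le c_m$, where $c_m=O((\log m)^{-r})$, then the Lagrangian-MEP estimate satisfies $\|\hat X^n-X^n\|\to0$ in probability.*

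A single gross error defeats this algorithm. If $Z_1$ is large enough, the minimizer maximizes $(Au)_1$, whatever the signal is. We therefore replace the squared residual by a count. Set $\tau=b2^{-b}$ and
$$D(u)=|\{i:|Y_i-(Au)_i|>\tau\}|,\qquad c(u)=n\kappa(u)+D(u).\tag{3}$$
**Robust MEP** returns a minimizer of $c$ over $\mathcal X_b^n$.

List decoding needs one more step, because distant sequences of low complexity can have many measurements in common. Some of these sequences are discarded before $Y^m$ is examined. Set
$$\delta=2^{-\sqrt b},\qquad M=\min\{k,\lfloor\tfrac12\log\log b\rfloor\},\qquad\pi(u)=n\Big(\kappa(u)+\frac1M\Big).$$
Call a nonempty set $F\subset\mathcal X_b^n$ *separated* if $|F|\le M$ and its elements are at pairwise distances greater than $\delta$. Its *load* is
$$w(F)=\max_{y\in\mathbb R^m}\sum_{i=1}^m\Big(\big|\{u\in F:|y_i-(Au)_i|\le\tau\}\big|-1\Big)_+ .\tag{4}$$
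This is a real-valued counterpart of the weight of an agreement hypergraph [14], [16].

**Definition 3.** *A separated set $F$ is overloaded at $x\in F$ if $w(F)>\sum_{u\in F\setminus\{x\}}\pi(u)$. It is overloaded if this holds at some $x\in F$. A sequence $x$ is expurgated if some separated set is overloaded at $x$ and has no overloaded proper subset. The sequences that are not expurgated form the set $\mathcal C(A)$.*

Every overloaded set contains a minimal one, and hence contains an expurgated sequence. Thus
$$\text{no subset of }\mathcal C(A)\text{ is overloaded.}\tag{5}$$

**Ranked MEP** outputs $\hat u_1,\hat u_2,\ldots$, where $\hat u_l$ minimizes $c$ among the elements of $\mathcal C(A)$ at distance greater than $\delta$ from each of $\hat u_1,\ldots,\hat u_{l-1}$. Ties are broken lexicographically, and the list ends when no eligible element remains. Both decoders use only $A$, $Y^m$, $b$ and $k$.

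## IV. ROBUSTNESS OF MEP TO GROSS ERRORS

**Definition 4.** *For $\rho_0,\rho\in[0,1]$, a $(\rho_0,\rho)$-noise is a vector $Z^m=V+W$ with the following properties.*

- *The vector $V$ has at most $\rho_0m$ nonzero entries, and $(X^n,V)$ is independent of $A$.*
- *The vector $W$ has at most $\rho m$ entries of magnitude greater than $\tau/2$. It may depend on $X^n$, $V$ and $A$ in any way.*

So $V$ holds the oblivious errors, while $W$ holds the adversarial errors and the background noise. Since $b$ may grow arbitrarily slowly, any known background level that tends to zero is allowed.

**Theorem 2.** *Let $\mathbf X$ be $\psi^*$-mixing with values in $[0,1]$, and let $Z^m$ be a $(\rho_0,\rho)$-noise. Suppose that*
$$\gamma=(1-\rho_0-2\rho)R-\bar d_o>0,$$
*and fix $0<s<\gamma/R$. Then w.h.p., simultaneously for all admissible $W$, the robust MEP estimate satisfies $\|\hat X^n-X^n\|\le2^{1-sb}$.*

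The noise in Theorem 1 satisfies $\|Z^m\|_2^2=O(m4^{-b})$ w.h.p., so only $O(m/b^2)$ of its entries exceed $\tau/2$. It is therefore covered by Theorem 2, with the same $b$ and $k$, with $\rho_0=0$, and with $\rho$ arbitrarily small.

The next theorem is the main result. It applies even when most of the measurements are adversarial.

**Theorem 3.** *Let $\mathbf X$ be $\psi^*$-mixing with values in $[0,1]$, and let $Z^m$ be a $(\rho_0,\rho)$-noise. Let $L\ge1$ be a fixed integer such that*
$$\Big(1-\rho_0-\frac{L+1}L\,\rho\Big)R>\bar d_o.\tag{6}$$
*Then w.h.p., simultaneously for all admissible $W$, one of the first $L$ outputs of ranked MEP is within distance $2^{1-\sqrt b}$ of $X^n$. The probability tends to one uniformly in the choice of $V$.*

When the ID exists, the threshold in (6) cannot be lowered.

**Theorem 4.** *Let $\mathbf X$ be $\psi^*$-mixing with values in $[0,1]$ and $\mathrm{Var}(X_1)>0$. Let $K\ge1$ be an integer such that*
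$$\Big(1-\rho_0-\frac{K+1}K\,\rho\Big)R<\underline d_o.\tag{7}$$
*Then there exist $\delta_0>0$ and a $(\rho_0,\rho)$-noise such that every decoder mapping $(A,Y^m)$ to $L$ vectors $\hat X_1^n,\ldots,\hat X_L^n$ satisfies*
$$\limsup_{n\to\infty}\mathrm P\Big(\min_{l\le L}\|\hat X^n_l-X^n\|\le\delta_0\Big)\le\frac L{K+1}.$$
*The decoder may be randomized and may know the distributions of the source and the noise.*

Together, the two theorems also determine the best success probability when reliable decoding is impossible. Define
$$P^*(L)=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\text{decoders}}\ \inf_{(\rho_0,\rho)\text{-noises}}\mathrm P\Big(\min_{l\le L}\|\hat X^n_l-X^n\|\le\eta\Big).$$

**Corollary 1.** *Let $\mathbf X$ be as in Theorem 4, suppose that $d_o$ exists, and put $\Gamma=(1-\rho_0-\rho)R-d_o$. If $\Gamma<0$, then $P^*(L)=0$ for every $L$. If $\Gamma>0$ and $\rho R/\Gamma$ is not a positive integer, then*
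$$P^*(L)=\min\Big\{1,\frac L{L^*}\Big\},\qquad L^*=\Big\lfloor\frac{\rho R}\Gamma\Big\rfloor+1.$$

*Proof.* If $\Gamma<0$, then (7) holds for every $K$. Now let $\Gamma>0$. Condition (6) holds for $L^*$, which settles the case $L\ge L^*$. For $L<L^*$, keeping $L$ of the first $L^*$ positions uniformly at random gives the lower bound. Theorem 4 with $K=L^*-1$ gives the upper bound. ∎

**Remark 1.** The distribution of the source enters the proofs of Theorems 2 and 3 only through Lemma 2(a). Both theorems therefore extend to every stationary ergodic source on $[0,1]$, provided that $b$ grows slowly enough, at a speed that depends on the source.

To see this, fix $k_n$ and let $\bar H_j$ be the entropy rate of $[\mathbf X]_j$. For fixed $j$, (2) and the ergodic theorem give $\limsup_n\hat H_k([X^n]_j)\le\bar H_j$ almost surely. Hence there is $b_n^*\to\infty$ such that w.h.p. $\hat H_k([X^n]_j)\le\bar H_j+1$ for all $j\le b_n^*$. If $b_n\le b_n^*$ satisfies (1), then Lemma 2(a) and both theorems hold with $\bar d_o$ replaced by $\limsup_j\bar H_j/j$. This is the upper information dimension rate of Geiger and Koch [6], which is at most $\bar d_o$.

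## V. DISCUSSION

Condition (6) can be read as a budget. The signal uses $\bar d_on$ measurements, each oblivious error uses one, and each adversarial error uses $1+1/L$. When $\rho_0=0$ and the ID exists, the critical error fraction is
$$\rho=\frac L{L+1}\Big(1-\frac{d_o}R\Big),$$
and knowing the source distribution does not increase it.

For example, take $d_o=0.1$ and $R=0.5$. A single estimate is reliable for $\rho<0.4$. The best single estimate succeeds with probability $1/2$ for $0.4<\rho<8/15$, and with probability $1/3$ for $8/15<\rho<0.6$. Some list of bounded size is reliable for every $\rho<0.8$, and none is for $\rho>0.8$.

The results are information-theoretic. Both decoders search exhaustively, and the proofs give no useful bound at practical block lengths. The converse concerns i.i.d. matrices and uses background noise of size $2^{-b}$, which Definition 4 permits. Equality in (6), and the range between $\underline d_o$ and $\bar d_o$ when these differ, are not settled here.

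## APPENDIX A: AUXILIARY RESULTS

*Proof of Lemma 2.* Given $\zeta\in(0,1)$, choose $g$ with $\psi^*(g)\le e^{\zeta^2/9}\le2$. Consider $N$ blocks of $[\mathbf X]_j$ of equal length, each starting at least $g$ positions after the previous one ends. Their joint mass function is at most $\psi^*(g)^N$ times the product of the marginals. Let $f$ be a function of one block with values in $[0,3]$. By Hoeffding's inequality, the average of $f$ over the blocks differs from its mean by more than $\zeta$ with probability at most
$$2\psi^*(g)^Ne^{-2N\zeta^2/9}\le2e^{-N\zeta^2/9}.\tag{8}$$
This bound depends on neither $j$ nor the block length.

(a) Choose $\ell$ such that $H([X_{\ell+1}]_j|[X^\ell]_j)+1\le(\bar d_o+\zeta)j$ for all large $j$. Let $Q_j$ be the equal mixture of the conditional law of $[X_{\ell+1}]_j$ given $[X^\ell]_j$ and the uniform law on $\mathcal X_j$. Then $f_j=-j^{-1}\log Q_j$ takes values in $[0,3]$. Its mean is at most $\bar d_o+\zeta$ for $j\ge\sqrt b$.

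Since $k\ge\ell$, (2) bounds $\hat H_k([X^n]_j)/j$ by the average of $f_j$ over $n-k$ consecutive windows. Split these windows into residue classes modulo $\ell+g$, and apply (8) to each class and each $j\le b$. This gives $\kappa([X^n]_b)\le\bar d_o+2\zeta$ w.h.p., and $\zeta$ is arbitrary.

(b) Choose $\zeta$ with $\underline d_o-3\zeta>d'$, then $g$ as above, and then $\ell$ with $(\underline d_o-3\zeta)\ell/(\ell+g)>d'$. Let $\nu_j$ be the mass function of $[X^\ell]_j$, and let $f_j=\min\{3,-(j\ell)^{-1}\log\nu_j\}$.

The chain rule gives $\liminf_jH([X^\ell]_j)/(j\ell)\ge\underline d_o$. Since $\nu_j$ has at most $2^{2j\ell}$ atoms, truncation at 3 lowers the mean by at most $\int_3^\infty2^{(2-t)j\ell}\,dt$, which tends to zero as $j\to\infty$. So there is $j_0\ge1/\zeta$ with $\mathrm Ef_j\ge\underline d_o-\zeta$ for $j\ge j_0$.

Apply (8) to $N=\lfloor n/(\ell+g)\rfloor$ blocks of length $\ell$, and bound $\mu_j$ by the joint mass function of these blocks. W.h.p., for all $j_0\le j\le b$,
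$$\mu_j([X^n]_j)\le2^N2^{-j\ell N(\underline d_o-2\zeta)}\le2^{-j\ell N(\underline d_o-3\zeta)}\le2^{-d'jn}.\qquad∎$$

**Lemma 3.** *(a) W.h.p. the largest singular value satisfies $\sigma_{\max}(A)\le b$.*

*(b) Let $e_1,\ldots,e_r\in\mathbb R^n$ be orthonormal, and suppose that $\|z\|_\infty\le\Lambda\|z\|$ on their span. Let $G_i=((Ae_1)_i,\ldots,(Ae_r)_i)$. The probability that $G_i$ lies in a given closed convex set differs from the standard Gaussian measure of that set by at most $Cr^2\Lambda/\sqrt n$.*

*(c) For nonzero $z\in[-1,1]^n$, $a\in\mathbb R$ and $h\ge n^{-1/2}$, we have $\mathrm P(|(Az)_i-a|\le h)\le Ch/\|z\|$.*

*Proof.* (a) For independent centered entries, Latała's theorem [17] bounds $\mathrm E\sigma_{\max}(A)$ by a universal constant times
$$\max_i\Big(\sum_l\mathrm EA_{il}^2\Big)^{1/2}+\max_l\Big(\sum_i\mathrm EA_{il}^2\Big)^{1/2}+\Big(\sum_{i,l}\mathrm EA_{il}^4\Big)^{1/4}.$$
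This is $O(1)$, so Markov's inequality applies.

(b) Consider independent centered vectors in $\mathbb R^r$ whose sum has identity covariance. By the multivariate Berry–Esseen theorem [18], the Gaussian approximation error on convex sets is at most $42r^{1/4}+16$ times the sum of the third moments of their Euclidean norms.

Here $G_i=\sum_lA_{il}a_l$ with $a_l=(e_{1,l},\ldots,e_{r,l})$, and its covariance is the identity. Moreover $\|a_l\|_2\le\Lambda$ and $\sum_l\|a_l\|_2^2=nr$. The third moments therefore sum to at most $\mathrm E|\xi|^3r\Lambda/\sqrt n$.

(c) Apply (b) with $r=1$, $e_1=z/\|z\|$ and $\Lambda=1/\|z\|$. ∎

We finally record the cost of the true signal. Let $x=[X^n]_b$ and
$$B=\{i:|Y_i-(Ax+V)_i|>\tau\}.$$
Since $\mathrm E\|A(X^n-x)\|_2^2\le m4^{-b}$, the expected number of rows with $|(A(X^n-x))_i|>\tau/2$ is at most $4m/b^2$. W.h.p. there are at most $m/b$ such rows, and then $|B|\le\rho m+m/b$. Also $D(x)\le|B|+\rho_0m$.

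By Lemma 2(a), for each fixed $\zeta>0$ the following holds w.h.p., for all admissible $V$ and $W$:
$$|B|\le n(\rho R+\zeta),\qquad c(x)\le n\big(\bar d_o+(\rho_0+\rho)R+\zeta\big),\qquad|m-nR|\le n\zeta.\tag{9}$$

## APPENDIX B: PROOF OF THEOREM 2

Choose $\zeta>0$ such that $s+\zeta<1$ and $\gamma-3\zeta-(s+\zeta)(R+\zeta)\ge\zeta$. Assume (9), and let $c(u)\le c(x)$. The number of rows with $|(A(u-x))_i-V_i|\le2\tau$ is at least
$$m-|B|-D(u)\ \ge\ n\kappa(u)+m-|B|-c(x)\ \ge\ N_u,$$
where $N_u=n(\kappa(u)+\gamma-3\zeta)$.

Now condition on $(X^n,V)$ only, and fix $u$ with $\|u-x\|>2^{-sb}$. The rows are independent. By Lemma 3(c), each satisfies $|(A(u-x))_i-V_i|\le2\tau$ with probability at most
$$Cb2^{-(1-s)b}\le2^{-(1-s-\zeta)b}.$$
If $N_u>m$, there cannot be $N_u$ such rows. Otherwise, the probability that there are at least $N_u$ is at most
$$2^m2^{-(1-s-\zeta)bN_u}\le2^m2^{-b(N_u-(s+\zeta)m)}\le2^m2^{-n\hat H_k(u)-\zeta bn}.$$
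By Lemma 1, the sum over $u$ is at most $2^{m+n-\zeta bn}\to0$.

Thus w.h.p., for all $W$, every minimizer of $c$ is within $2^{-sb}$ of $x$. The theorem follows because $\|x-X^n\|\le2^{-b}$. ∎

## APPENDIX C: PROOF OF THEOREM 3

For $x\in F$ and $v\in\mathbb R^m$, let $w_{x,v}(F)$ be the load (4) computed with $Ax+v$ in place of $Ax$. The vectors $Au$ with $u\ne x$ are unchanged.

**Proposition 1.** *Fix $x\in\mathcal X_b^n$ and $v\in\mathbb R^m$. Let $\mathcal E(x,v)$ be the event that $\sigma_{\max}(A)\le b$ and that there is a separated set $F\ni x$ such that no subset of $F\setminus\{x\}$ is overloaded and*
$$w_{x,v}(F)>\sum_{u\in F\setminus\{x\}}\pi(u).\tag{10}$$
*Then $\mathrm P(\mathcal E(x,v))\le2^{-n}$ for all large $n$, uniformly in $x$ and $v$.*

*Proof.* Steps 1–4 extract a finite description from any such set $F$. Step 5 is a union bound over descriptions. Put $\epsilon=M^{-2}$, and recall that $M\to\infty$.

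**Step 1: choice of a resolution.** For points $s_0,\ldots,s_p\in[0,1]^n$, let $\mathrm{vol}(s_0,\ldots,s_p)$ be the volume of the parallelepiped with edges $s_l-s_0$, $1\le l\le p$. A single point has volume one. The volume does not depend on the order of the points, is at most one, and satisfies
$$\mathrm{vol}(S,u)=\mathrm{vol}(S)\,\mathrm{dist}(u,\mathrm{aff}\,S).\tag{11}$$
Quantizing the points to $j$ bits moves each edge by at most $2^{-j}$. By multilinearity of the exterior product and Hadamard's inequality, it changes the volume by at most $p2^{-j}$.

Consider $j_l=\lceil\sqrt b\,\rceil M^{2l}$ for $1\le l\le2^M$. Since $2^M\le\sqrt{\log b}$, all these integers lie in $[\sqrt b,b]$. The $2^M$ intervals $(2^{-j_l},2^{-\epsilon j_l})$ are disjoint, and $F$ has fewer than $2^M$ nonempty subsets. So one of the intervals contains the volume of no subset.

Let $j$ be the corresponding $j_l$, and set $\Delta=2^{\epsilon j}$. Every nonempty subset of $F$ is then either *thick*, with volume at least $1/\Delta$, or *thin*, with volume at most $2^{-j}$. Pairs are thick, because $\delta\ge2^{-j}$. We will repeatedly use that $2^j=\Delta^{M^2}$ and that $\Delta\ge2^{\sqrt b}$ exceeds every fixed power of $b$.

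**Step 2: partition of $F$.** Let $u_0=x$ and $P_0=S_0=\{x\}$. At stage $t\ge1$, choose an element $u_t$ not yet assigned to a part, and put $S_t=S_{t-1}\cup\{u_t\}$. Let $P_t$ consist of $u_t$ and all other unassigned $u$ for which $S_t\cup\{u\}$ is thin.

This produces a partition $P_0,\ldots,P_r$ of $F$, and $r\ge1$ by (10). By induction, $S_{t-1}\cup\{u\}$ is thick for every $u$ that is unassigned at the start of stage $t$. In particular, every $S_t$ is thick.

Let a bar denote quantization to $j$ bits. A thick set has quantized volume at least $1/\Delta-M2^{-j}\ge1/(2\Delta)$. A thin set has quantized volume at most $(M+1)2^{-j}$. Hence
$$\mathrm{vol}(\bar S_r)\ge\frac1{2\Delta},\tag{12}$$
and (11) gives, for $u\in P_t$ with $t\ge1$,
$$\mathrm{dist}(\bar u,\mathrm{aff}\,\bar S_{t-1})\ge\frac1{2\Delta},\qquad\mathrm{dist}(\bar u,\mathrm{aff}\,\bar S_t)\le\beta,\tag{13}$$
where $\beta=2(M+1)\Delta2^{-j}$.

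**Step 3: coordinates.** Apply Gram–Schmidt to $\bar u_1-\bar x,\ldots,\bar u_r-\bar x$ to obtain $e_1,\ldots,e_r$. For $u\in P_t$, define $\alpha(u)\in[-1,1]^r$ as follows. For $l\le t$, let $\alpha_l(u)$ be $\langle\bar u-\bar x,e_l\rangle$ rounded toward zero to a multiple of $2^{-j}$. The other coordinates are zero, so $\alpha(x)=0$.

For $u\in P_t$ with $t\ge1$, (13) gives $|\alpha_t(u)|\ge1/(2\Delta)-\beta-2^{-j}$. Therefore
$$|\alpha_t(u)|\ge\frac1{4\Delta},\qquad\alpha_l(u)=0\quad(l>t).\tag{14}$$
The remainder $z_u=u-x-\sum_l\alpha_l(u)e_l$ satisfies
$$\|z_u\|\le2^{-j}+\beta+M2^{-j}\le\Delta^22^{-j}.$$

Put $\theta=\Delta^32^{-j}$, and note that $\theta\ge\tau$. Call row $i$ *exceptional* if $|(Az_u)_i|>\theta$ for some $u\in F$. Since $\|Az_u\|_2^2\le b^2n\|z_u\|^2$, the number of exceptional rows is at most $Mb^2n/\Delta^2\le n/(2M^2)$.

**Step 4: splitting the load.** Let $y$ attain $w_{x,v}(F)$, and let $J_i\subset F$ be the set counted in row $i$. Choose $T_i\subset J_i$ containing exactly one element from each part that meets $J_i$. Then
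$$(|J_i|-1)_+=(|T_i|-1)_++\sum_{t=1}^r(|J_i\cap P_t|-1)_+ .$$
For $t\ge1$, the set $P_t\subset F\setminus\{x\}$ is not overloaded at $u_t$. Hence
$$\sum_i(|J_i\cap P_t|-1)_+\le\sum_{u\in P_t\setminus\{u_t\}}\pi(u).$$
Subtracting these inequalities from (10) gives $\sum_i(|T_i|-1)_+>\sum_{t=1}^r\pi(u_t)$.

Replace $T_i$ by the empty set on the exceptional rows. This lowers the left side by at most $n/(2M)$. As $\kappa(u_t)\ge\hat H_k(\bar u_t)/j$, the modified sets satisfy
$$N:=\sum_i(|T_i|-1)_+\ge n\sum_{t=1}^r\Big(\frac{\hat H_k(\bar u_t)}j+\frac1{2M}\Big).\tag{15}$$
With $G_i$ as in Lemma 3(b), all $u,u'\in T_i$ satisfy
$$\Big|(\alpha(u)-\alpha(u'))\cdot G_i+v_i\big(\mathbb 1_{\{u=x\}}-\mathbb 1_{\{u'=x\}}\big)\Big|\le4\theta,\tag{16}$$
because the left side is at most $2\tau+2\theta$.

**Step 5: union bound.** Label the elements of $F$ by $0,\ldots,|F|-1$, giving $x$ the label $0$. A *description* consists of

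- the integers $j$ and $|F|$, and the assignment of labels to parts;
- the vector $\alpha$ of each label, and the label sets $T_1,\ldots,T_m$;
- the sequences $\bar u_1,\ldots,\bar u_r\in\mathcal X_j^n$.

We consider only descriptions satisfying $\alpha(x)=0$, (12), (14) and (15). These conditions do not involve $A$. A description determines $e_1,\ldots,e_r$, so it turns (16) into independent events, one for each row. We have shown that on $\mathcal E(x,v)$ all these events occur for some description.

Fix a description and a row with $|T_i|=p+1\ge2$. Take $u'$ to be the element of $T_i$ in the lowest part. The other $p$ elements lie in distinct higher parts. For $u\in P_t$, constraint (16) involves only the first $t$ coordinates of $G_i$, and the $t$-th coefficient has magnitude at least $1/(4\Delta)$. If $G_i$ were standard Gaussian, exposing its coordinates in order would bound the probability of these $p$ constraints by
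$$\Big(\frac{8\theta\cdot4\Delta}{\sqrt{2\pi}}\Big)^p\le(13\theta\Delta)^p.$$

The constraints define a closed convex set, so Lemma 3(b) applies. By (11) and (12), each $\bar u_t-\bar x$ is at distance at least $1/(2\Delta)$ from the span of the others. A unit vector in their joint span therefore has coefficients of magnitude at most $2\Delta$ in this basis. Since $\|\bar u_t-\bar x\|_\infty\le1$, we may take $\Lambda=2M\Delta$. The approximation error is at most
$$CM^3\Delta/\sqrt n\le2^{-Mb}\le\theta^p,$$
where the first inequality uses $Mb\le kb=o(\log n)$. The row event thus has probability at most
$$(14\theta\Delta)^p\le(\Delta^52^{-j})^p=2^{-(1-5\epsilon)jp}.$$

Multiply over the rows, and use (15), $\hat H_k(\bar u_t)\le2j$ and $15\epsilon\le1/(4M)$. The description has probability at most
$$2^{-(1-5\epsilon)jN}\le\prod_{t=1}^r2^{-n\hat H_k(\bar u_t)-nj/(4M)}.$$
By Lemma 1, the sum over $\bar u_1,\ldots,\bar u_r$ is at most
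$$\big(2^{n-nj/(4M)}\big)^r\le2^{n-n\sqrt b/(4M)}.$$
The remaining data can be chosen in at most $bM^{M+1}2^{(b+2)M^2}2^{Mm}=2^{O(Mn)}$ ways. Since $\sqrt b/M^2\to\infty$, the total is at most $2^{-n}$. ∎

*Proof of Theorem 3.* Let $x=[X^n]_b$, and choose $\zeta>0$ such that the two sides of (6) differ by more than $4\zeta$. Because $(x,V)$ is independent of $A$, Proposition 1 shows that w.h.p. neither $\mathcal E(x,0)$ nor $\mathcal E(x,V)$ occurs. Assume this, together with (9) and $\sigma_{\max}(A)\le b$. The failure probabilities are bounded uniformly in $V$, and what follows holds for every admissible $W$.

First, $x\in\mathcal C(A)$. Otherwise some separated set would be overloaded at $x$ with no overloaded proper subset, and $\mathcal E(x,0)$ would occur.

Suppose that none of the first $L$ outputs is within $\delta$ of $x$. Then $x$ is eligible at each of the first $L$ stages. So $\hat u_1,\ldots,\hat u_L$ all exist, and $c(\hat u_l)\le c(x)$ for each $l$.

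The set $F=\{x,\hat u_1,\ldots,\hat u_L\}$ is separated once $M>L$. By (5), no subset of $F\setminus\{x\}$ is overloaded. Since $\mathcal E(x,V)$ does not occur, (10) fails for $v=V$. Taking $y=Y^m$ in the load gives
$$(m-|B|)+\sum_{l=1}^L\big(m-D(\hat u_l)\big)-m\ \le\ w_{x,V}(F)\ \le\ \sum_{l=1}^L\pi(\hat u_l).$$
Hence
$$Lm\le|B|+\sum_{l=1}^Lc(\hat u_l)+\frac{Ln}M\le|B|+Lc(x)+\frac{Ln}M.$$
Divide by $Ln$, and use (9) and $1/M\le\zeta$. This yields
$$R\le\frac{\rho R}L+\bar d_o+(\rho_0+\rho)R+4\zeta,$$
contrary to the choice of $\zeta$. So one of the first $L$ outputs is within $\delta+2^{-b}\le2^{1-\sqrt b}$ of $X^n$. ∎

## APPENDIX D: PROOF OF THEOREM 4

**Step 1: the noise.** Let $m'=m-\lfloor\rho_0m\rfloor$. Split the first $m'$ rows into a set $S$ of size $t$ and blocks $T_0,\ldots,T_K$, so that any $K$ blocks together contain at most $\rho m$ rows. The choice depends on $\underline d_o$.

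- If $\underline d_o>0$, give each block $\min\{\lfloor\rho m/K\rfloor,\lfloor m'/(K+1)\rfloor\}$ rows. Then $t/n$ tends to the positive part of the left side of (7), which is less than $\underline d_o$.
- If $\underline d_o=0$, then (7) says that $(1-\rho_0)K/(K+1)<\rho$. Take $S=\emptyset$ and blocks whose sizes differ by at most one.

Let $\sigma=2^{-b}$ and $Y_S=A_SX^n+U$, where $U$ is an independent uniform vector in $[-\sigma,\sigma]^t$. Draw an independent uniform index $I\in\{0,\ldots,K\}$ and set $X^{(I)}=X^n$. Draw the other $K$ vectors $X^{(l)}$ independently from the conditional law of $X^n$ given $(A,Y_S)$.

On block $T_l$, set $Y_i=(AX^{(l)})_i$. For $i>m'$, set $Y_i=(AX^n)_i+V_i$, with independent $V_i\sim\mathcal N(0,n^2)$. This is a $(\rho_0,\rho)$-noise, because $\sigma\le\tau/2$ and block $T_I$ is unaltered.

**Step 2: symmetry.** Replace $Y_i$ by $V_i$ for $i>m'$. Given $A$, $I$, $U$ and the $X^{(l)}$, the relative entropy between the two Gaussian laws of these entries has mean at most $m/(2n^2)$ nats. By Pinsker's inequality, the success probability changes by $o(1)$.

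After this replacement, $I$ is independent of $(A,Y^m,X^{(0)},\ldots,X^{(K)})$. Indeed, for each value of $I$, the vectors $X^{(l)}$ are conditionally i.i.d. with the same law given $(A,Y_S)$.

Suppose that w.h.p. these vectors are at pairwise distances greater than $2\delta_0$. Then each output is within $\delta_0$ of at most one of them, so the success probability is at most $L/(K+1)+o(1)$. It remains to find $\delta_0>0$ such that w.h.p.
$$\|X-X'\|>2\delta_0,\tag{17}$$
where $X=X^n$ and $X'$ is a conditionally independent copy given $(A,Y_S)$.

**Step 3: separation when $\underline d_o=0$.** Here $X$ and $X'$ are independent. Applying Definition 2 to $\mathcal B$ and to its complement gives
$$|\mathrm P(\mathcal A\cap\mathcal B)-\mathrm P(\mathcal A)\mathrm P(\mathcal B)|\le\psi^*(g)-1.$$
The process is therefore mixing, so a pair of independent copies is ergodic. Hence $\|X-X'\|^2\to2\,\mathrm{Var}(X_1)>0$ in probability, which gives (17).

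**Step 4: separation when $\underline d_o>0$.** Choose $d'\in(0,\underline d_o)$ and $\zeta>0$ with $t\le(d'-\zeta)n$. Let $\mathcal G$ be the set of $x'\in[0,1]^n$ such that $\mu_j([x']_j)\le2^{-d'jn}$ for all $j_0\le j\le b$. By Lemma 2(b), $X'\in\mathcal G$ w.h.p.

Let $\mu$ be the law of $X$ and let $h$ be the density of $U$. The conditional law of $X'$ is
$$\frac{h(Y_S-A_Sx')}{p(Y_S|A)}\,\mu(dx'),\qquad p(y|A)=\int h(y-A_Sx')\,\mu(dx').$$

We first bound the denominator. If $\varphi$ is the standard Gaussian density on $\mathbb R^t$, then
$$\mathrm P\big(p(Y_S|A)\le2^{-n}\varphi(Y_S)\big)\le2^{-n}.$$
Given $X$, the entries of $Y_S$ are independent with uniformly bounded fourth moments. Chebyshev's inequality gives $\|Y_S\|_2^2\le Cn$ w.h.p., and so $p(Y_S|A)\ge2^{-Cn}$ w.h.p. For any fixed integer $j_1\ge j_0$, it follows that
$$\mathrm P\big(\|X-X'\|\le2^{-j_1}\big)\le o(1)+2^{Cn}\,\mathrm E\int_{\{x'\in\mathcal G:\,\|X-x'\|\le2^{-j_1}\}}h\big(U+A_S(X-x')\big)\,\mu(dx').\tag{18}$$

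Fix $X$, $U$ and $x'$. By Lemma 3(c) and the bound $h\le(2\sigma)^{-t}$, the mean of the integrand over $A$ is at most
$$\big(C/\max\{\|X-x'\|,\sigma\}\big)^t.$$

If $\|X-x'\|\le2^{-j}$, the integer vector $2^j([x']_j-[X]_j)$ has $\ell_1$ norm at most $2n$. There are at most $2^n\binom{3n}n\le2^{4n}$ such vectors. By the definition of $\mathcal G$,
$$\mu\{x'\in\mathcal G:\|X-x'\|\le2^{-j}\}\le2^{4n-d'jn},\qquad j_0\le j\le b.$$

Divide the domain in (18) into the shells $2^{-j-1}<\|X-x'\|\le2^{-j}$, for $j_1\le j<b$, and the ball of radius $2^{-b}$. The last term of (18) is then at most
$$2^{Cn}\sum_{j=j_1}^b2^{jt-d'jn}\le2^{Cn}\sum_{j\ge j_1}2^{-\zeta jn}.$$
Since $C$ does not depend on $j_1$, this tends to zero for a sufficiently large constant $j_1$. Thus (17) holds with $\delta_0=2^{-j_1-1}$. ∎
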